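\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tK}{\widetilde K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Nearly Linear Time Algorithm for the Capacity of Classical-Quantum Channels with Large Input Alphabets and Known Output Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a randomized algorithm that computes, to accuracy $\varepsilon$, the capacity of any classical-quantum channel with $n$ input letters and an $m$-dimensional output, under one input cost constraint. Once the entropies of the $n$ output states are known, which takes $O(nm^3)$ operations in general, the expected number of exact real arithmetic operations is $\tO(nm^2+\sqrt n\,m^4+m^{21/4})$, and hence $\tO(nm^2+m^6)$. Here $\tO$ hides only a fixed power of $\log((n+m)/\varepsilon)$. For the Blahut-Arimoto algorithm, Li and Cai obtained a polylogarithmic dependence on $1/\varepsilon$ for linearly independent output states, with constants depending on the channel. Our bound needs no such hypothesis and contains no such constants. For $n\ge m^2$ it improves on the cutting-plane and standard interior-point bounds. For $n\ge m^4$ the whole computation costs as much as polylogarithmically many Blahut-Arimoto iterations, and this is optimal up to logarithmic factors when $\varepsilon<1/(64m^4)$.
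\end{abstract}

\section{Introduction}
A classical-quantum channel assigns an $m\times m$ density matrix $\rho_x$ to each letter $x\in\mathcal X=\{1,\dots,n\}$. An input distribution $p$ produces the average state $\rho_p=\sum_xp_x\rho_x$ and the Holevo information
\[
\chi(p)=H(\rho_p)-\sum_xp_xH(\rho_x),\qquad H(\rho)=-\Tr\rho\log\rho .
\]
The capacity is the maximum of this concave function \cite{holevo,SW}. If letter $x$ costs $s_x$ and the budget is $S$, the maximum is taken subject to $s^\top p\le S$ and is written $C(S)$.

Sutter et al.\ \cite{sutter} approximated the capacity by smoothing a dual problem, with complexity $O(\max\{n,m\}m^3\sqrt{\log n}/\varepsilon)$. Li and Cai \cite{LC} analyzed the quantum version \cite{nagaoka} of the Blahut-Arimoto (BA) algorithm \cite{arimoto,blahut}; see also \cite{RISB,HSF}. They proved that $(\log n)/\varepsilon$ iterations suffice for each value of a Lagrange multiplier. With the numbers $H(\rho_x)$ stored, an iteration needs one matrix logarithm and $n$ traces, so it costs $O(nm^2+m^3)$. They also obtained eventual geometric convergence when the $\rho_x$ are linearly independent. That hypothesis forces $n\le m^2$, and both the rate and the time at which it sets in depend on the channel.

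General convex optimization reaches high accuracy on every channel, but it reads the states many times. The cutting-plane method of \cite{LSW}, applied to the dual problem in $m^2$ variables, costs $\tO(nm^4+m^6)$. Interior-point methods with the barriers of \cite{FT,FS} take $\tO(\sqrt{n+m})$ Newton steps, each of which uses all $n$ states. Nearly linear time is known for dense linear programs with $n$ constraints and $d\ll n$ variables \cite{BLSS,BLL}. The closest result to ours is that of Liu et al.\ \cite{LPT}, who solve convex programs made of blocks of bounded size in time $\tO(nd+\sqrt n\,d^6)$. Their time grows polynomially with the block size, and the quantum entropy is a single block containing all $d=m^2$ variables.

We show that, given the states and their entropies, an $\varepsilon$-optimal input distribution satisfying the cost constraint can be found in an expected
\begin{equation}\label{bound}
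\tO\big(nm^2+\sqrt n\,m^4+m^{21/4}\big)
\end{equation}
real arithmetic operations (Theorem~\ref{main}). Like BA, the algorithm updates input weights multiplicatively. Unlike BA, it follows a central path and changes only a random set of weights at each step.

Several ingredients are borrowed. Sampled interior-point steps come from \cite{CLS,BLN}, and sampling through sketches whose randomness is hidden from the iterates follows \cite{BLL,LPT}. The Hessian is sparsified by leverage scores \cite{SS}, estimated from the previous inverse as in \cite{LS}. Our inverse update combines the block BFGS formula \cite{GGR}, subspace iteration \cite{HMT} and a dyadic schedule \cite{LV}. We add two things. The first is a path along which the noncommutative Hessian is provably stable. The second is an update that makes each product of a weight and its dual slack an exact martingale, so that neither a centering potential nor a data structure for the slacks is needed.

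Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:conv} proves its convergence and complexity, together with a lower bound.

\textbf{Notations}: Logarithms are natural, $m\ge2$, $0<\varepsilon\le1$, $d=m^2$ and $\nu=n+m$. The symbol $\tO$ hides an absolute constant and a fixed power of $\log(\nu/\varepsilon)$. The probability simplex is $\Delta_n$, and $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$. Hermitian $m\times m$ matrices, with $\ip AB=\Tr AB$ and the associated norm $\|\cdot\|$, are identified with $\mathbb R^d$. For linear maps, $\|\cdot\|$ is the operator norm. The identities of sizes $m$ and $d$ are $I$ and $\Id$, and $P_x$ is the map $Z\mapsto\ip{\rho_x}Z\rho_x$. We put $\|Z\|_K^2=\ip Z{KZ}$, and $A\approx_\alpha B$ means $e^{-\alpha}B\preceq A\preceq e^\alpha B$.

We count exact operations on real numbers, including scalar $\exp$, $\log$, square roots, and uniform and Gaussian samples. Diagonalizing an $m\times m$ Hermitian matrix is charged $O(m^3)$, the price of a matrix logarithm in \cite{LC}. Bit complexity is not considered.

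\section{Sampled path-following algorithm for classical-quantum channel}\label{sec:alg}
The problem to be solved is
\begin{equation}\label{primal}
C(S)=\max\{\chi(p):\ p\in\Delta_n,\ s^\top p\le S\},\qquad S\ge\min_xs_x .
\end{equation}
After subtracting a constant from all costs and from $S$, we have $\min_xs_x=0$. If now $S=0$, we delete the letters of positive cost, and the budget becomes irrelevant. Otherwise we rescale. So we may assume $S=1$. For $\lambda\ge0$ let
\[
f_\lambda(p)=\chi(p)-\lambda s^\top p,\qquad F(\lambda)=\max_{p\in\Delta_n}f_\lambda(p)\in[0,\log m].
\]
For Hermitian $Y$ define the slacks and the dual objective
\[
g_x(Y)=1+H(\rho_x)+\lambda s_x+\ip{\rho_x}Y,\qquad U(Y)=1+\log\Tr e^Y .
\]
Expanding the relative entropy gives, for every $p\in\Delta_n$,
\begin{equation}\label{gap}
U(Y)-f_\lambda(p)=\sum_xp_xg_x(Y)+D\big(\rho_p\,\big\|\,e^Y/\Tr e^Y\big).
\end{equation}
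Thus $F(\lambda)\le U(Y)$ whenever all slacks are positive. We call $(p,Y)$ an \emph{$\varepsilon$-certificate} for $\lambda$ if $p\in\Delta_n$, all $g_x(Y)>0$, and $U(Y)-f_\lambda(p)\le\varepsilon$. This can be checked in $O(nm^2+m^3)$ operations. As in \cite{LC}, the multiplier is found by bisection. A final mixing step makes the answer feasible.

\begin{lemma}\label{bisect}
From $\varepsilon$-certificates for $\tO(1)$ adaptively chosen values of $\lambda$, one obtains a feasible $p$ with $\chi(p)\ge C(S)-2\varepsilon$.
\end{lemma}
\begin{proof}
Since $C(S)\le F(\lambda)+\lambda$, the distribution in a certificate satisfies
\begin{equation}\label{weak}
\chi(p)\ge C(S)+\lambda(s^\top p-1)-\varepsilon .
\end{equation}
If the distribution for $\lambda=0$ is feasible, we are done. The one for $\lambda=1+\log m$ is feasible, because $f_\lambda(p)\ge-1$ and $\chi(p)\le\log m$. Bisection therefore gives $\lambda_-<\lambda_+\le\lambda_-+\varepsilon$ with distributions satisfying $s^\top p_->1\ge s^\top p_+$. Choose $p=wp_-+(1-w)p_+$ of cost $1$. Then $w(s^\top p_--1)=(1-w)(1-s^\top p_+)\le1$. Concavity and \eqref{weak} give $\chi(p)\ge C(S)-\varepsilon-(\lambda_+-\lambda_-)$.
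\end{proof}

From now on $\lambda$ is fixed. Let $\eta$ be a sufficiently small absolute constant, and let $L=\lceil C_0\log(\nu/\varepsilon)\rceil$, where $C_0$ is sufficiently large in terms of $\eta$. Put
\[
\gamma=\frac\eta{\sqrt\nu},\quad b_*=\frac\nu m,\quad
T_1=\Big\lceil\frac1\gamma\log\frac{L\nu^2}{b_*}\Big\rceil,\quad
T=T_1+\Big\lceil\frac1\gamma\log\frac{60m}\varepsilon\Big\rceil,\quad
\Lambda=L(T+d),\quad\theta=\frac{L^2}\Lambda .
\]
For $0\le t\le T$ let $a_t=b_*e^{\gamma|t-T_1|}$. Let $b_t=a_t$ for $t\le T_1$ and $b_t=b_*$ afterwards. Then
\begin{equation}\label{par}
1\le b_*\le b_t\le a_t\le\frac{2L\nu^2}\varepsilon,\qquad b_0\ge L\nu^2,\qquad a_T\ge\frac{60\nu}\varepsilon,\qquad\sqrt\nu\le T=\tO(\sqrt\nu).
\end{equation}

The algorithm tracks the minimizer of $a_t\Tr e^Y-b_t\Tr Y-\sum_x\log g_x(Y)$. It stores a matrix $Y^t$ and weights $r^t_x$ that stand in for $1/g_x^t$, where $g^t_x=g_x(Y^t)$. The residual and the Hessian are
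\[
R_t=\sum_xr^t_x\rho_x+b_tI-\sigma_t,\qquad K_t=J_{\sigma_t}+\sum_x\frac{P_x}{(g^t_x)^2},
\]
where
\[
\sigma_t=a_te^{Y^t},\qquad J_\sigma Z=\int_0^1\sigma^uZ\sigma^{1-u}\,du .
\]
The map $J_\sigma$ is the derivative of the matrix exponential at $\log\sigma$. Its inverse is the Bogoliubov-Kubo-Mori metric.

We never form $K_t$. We keep a sparse approximation $\tK_t$ and an explicit approximate inverse $M_t$, starting from $\tK_0=b_0\Id$ and $M_0=\Id/b_0$. For $t\ge1$ they are produced by the following two procedures.

\emph{Sparsify.} Draw $L^3$ independent centered Gaussian vectors with covariance $\tK_{t-1}$, and multiply them by $M_{t-1}$ to get $V_1,\dots,V_{L^3}$. Draw independent Poisson variables $N'_x$ with means $y'_x=(r_x^t)^2\sum_i\ip{\rho_x}{V_i}^2$, and set
\[
\tK_t=J_{\sigma_t}+\sum_x\frac{N'_x}{y'_x}\frac{P_x}{(g^t_x)^2}.
\]
This map is stored as a diagonalization of $\sigma_t$ and a list of the nonzero terms.

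\emph{Repair.} Let $\tau=\lceil\sqrt{b_*}/L\rceil$ and $j=t\bmod\tau$. If $j\ne0$, let $h$ be the largest power of two dividing $j$, and let $k=2h^2L^2$. If $j=0$ or $k\ge d$, set $M_t=\tK_t^{-1}$. Otherwise draw a standard Gaussian $d\times k$ matrix $\Gamma$. Let the columns of $B$ be a basis of the range of $(M_{t-h}\tK_t-\Id)^{3L^2}\Gamma$, and set
\begin{equation}\label{bfgs}
Q=B(B^\top\tK_tB)^{-1}B^\top,\qquad M_t=Q+(\Id-Q\tK_t)M_{t-h}(\Id-\tK_tQ).
\end{equation}
If that range is zero, we take $Q=0$.

\begin{algorithm}[h]
\caption{Sampled path following for a fixed multiplier $\lambda$}\label{alg}
\begin{algorithmic}
\STATE set $Y^0=0$ and $r^0_x=1/g_x(0)$ for $x\in\mathcal X$;
\FOR{$t=0,\dots,T-1$}
\STATE $\widehat R=\sum_xr_x^t\rho_x+b_{t+1}I-a_{t+1}e^{Y^t}$;\quad $W=M_t\widehat R$;\quad $Y^{t+1}=Y^t+W$;
\STATE draw independent Poisson variables $N_x$ with means $y_x=\theta+\Lambda(r^t_x)^2\ip{\rho_x}W^2$;
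\STATE $r^{t+1}_x=r^t_x\big[1+\frac{N_x}{y_x}\big(g^t_x/g^{t+1}_x-1\big)\big]$ (no work is done when $N_x=0$);
\STATE obtain $\tK_{t+1}$ and $M_{t+1}$ by \emph{Sparsify} and \emph{Repair};
\ENDFOR
\STATE starting from $Z=0$, repeat $Z\leftarrow Z+M_T(R_T-K_TZ)$ a total of $L$ times;
\STATE return $Y^T$ and the distribution $p_x\propto r^T_x-\ip{\rho_x}Z/(g^T_x)^2$.
\end{algorithmic}
\end{algorithm}

Lemma~\ref{sampler} will show how to draw the Poisson variables without looking at every letter.

\section{Convergence analysis}\label{sec:conv}
We first prove that Algorithm~\ref{alg} finds a certificate when the Poisson variables are drawn exactly, and then count operations. In error estimates, the constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $\eta$ or $C_0$. A probability is \emph{negligible} if it is at most $(\nu L)^{O(1)}e^{-\Omega(\eta^4L)}$. Such a probability is below $1/10$ when $C_0$ is large.

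\subsection{The iterates reach a certificate}
In an eigenbasis of $\sigma\succ0$, with eigenvalues $\mu_i$, the map $J_\sigma$ multiplies entry $(i,j)$ by $\mu_{ij}=\int_0^1\mu_i^u\mu_j^{1-u}du$, which lies between $\mu_i$ and $\mu_j$. In particular $\|I\|_{J_\sigma}^2=\Tr\sigma$ and $\|I\|^2_{J_\sigma^{-1}}=\Tr\sigma^{-1}$. Parts (a) and (c) of the next lemma are standard.

\begin{lemma}\label{bkm}
Let $\sigma\succ0$ and $J=J_\sigma$.
\begin{enumerate}
\item[(a)] $J_{c\sigma}=cJ$ for $c>0$, and $\sigma\preceq\sigma'$ implies $J\preceq J_{\sigma'}$.
\item[(b)] Suppose $\sigma\succeq(b/2)I$ with $b\ge1$, and $\alpha=\|W\|_J\le1/10$. Then $\sigma^+=\exp(\log\sigma+W)$ satisfies
\[
\sigma^+\approx_{3\alpha/\sqrt b}\sigma,\qquad\|\sigma^+-\sigma-JW\|_{J^{-1}}\le4\alpha^2 .
\]
\item[(c)] For $A\succeq0$, $\ \Tr A(\log A-\log\sigma)-\Tr A+\Tr\sigma\le\|A-\sigma\|_{J^{-1}}^2$.
\end{enumerate}
\end{lemma}
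\begin{proof}
(a) Homogeneity is clear. In the eigenbasis one checks that
\[
\ip Z{J^{-1}Z}=\int_0^\infty\Tr\big[Z(\sigma+uI)^{-1}Z(\sigma+uI)^{-1}\big]du .
\]
This does not increase when $\sigma$ increases, because $\Tr ZAZA\le\Tr ZA'ZA\le\Tr ZA'ZA'$ for $0\preceq A\preceq A'$.

(b) Let $\sigma(u)=\exp(\log\sigma+uW)$, so that $\dot\sigma(u)=J_{\sigma(u)}W$. As long as $\sigma/2\preceq\sigma(u)\preceq2\sigma$, we have, in an eigenbasis of $\sigma(u)$,
\[
\|\sigma(u)^{-1/2}\dot\sigma(u)\sigma(u)^{-1/2}\|^2=\sum_{i,j}\frac{\mu_{ij}^2|W_{ij}|^2}{\mu_i\mu_j}\le\frac{\|W\|^2_{J_{\sigma(u)}}}{\min_i\mu_i}\le\frac{8\alpha^2}b .
\]
Hence $|\frac d{du}\log\langle v|\sigma(u)|v\rangle|\le3\alpha/\sqrt b<\log2$ for all $v\ne0$. By continuity the condition persists on $[0,1]$, and $\sigma(u)\approx_{3\alpha/\sqrt b}\sigma$ there. By (a), $\|(J_{\sigma(u)}-J)W\|_{J^{-1}}\le(e^{3\alpha}-1)\alpha\le4\alpha^2$. Integrate over $u$.

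(c) Let $A(u)=(1-u)\sigma+uA\succeq(1-u)\sigma$. By Taylor's formula the left side equals $\int_0^1(1-u)\|A-\sigma\|^2_{J_{A(u)}^{-1}}du$. Now apply (a).
\end{proof}

We drop the index $t$ when it is clear. Since $K\succeq\sum_xP_x/g_x^2$, for all Hermitian $Z$ and all $c\in\mathbb R^n$,
\begin{equation}\label{basic}
\sum_x\frac{\ip{\rho_x}Z^2}{g_x^2}\le\|Z\|_K^2,\qquad\Big\|\sum_x\frac{c_x\rho_x}{g_x}\Big\|_{K^{-1}}\le\|c\|_2 .
\end{equation}
For the same reason the leverage scores $\ell_x=\|\rho_x\|^2_{K^{-1}}/g_x^2$ satisfy $\ell_x\le1$ and $\sum_x\ell_x\le d$.

\begin{definition}
An iterate is \emph{centered} if $g_x>0$ and $|r_xg_x-1|\le\eta$ for all $x$, and $\|R\|_{K^{-1}}\le\eta$. It is \emph{good} if in addition $\tK\approx_{1/L}K$, the list defining $\tK$ has $O(L^3d)$ terms, and $M\approx_\eta K^{-1}$.
\end{definition}

Iterate $0$ is good. Indeed $g_x^0\ge1$, so $b_0\Id\preceq K_0\preceq(b_0+n)\Id$ and $\|R_0\|_{K_0^{-1}}\le n/\sqrt{b_0}\le L^{-1/2}$.

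The positivity of the states $\rho_x$ supplies the eigenvalue bound required in Lemma~\ref{bkm}(b).

\begin{lemma}\label{center}
A centered iterate has the following properties.
\begin{enumerate}
\item[(a)] $\sigma\succeq(b/2)I$.
\item[(b)] Suppose $\|Z\|_K\le1/4$ and $\|R-KZ\|\le1/4$. Then the numbers $r'_x=r_x-\ip{\rho_x}Z/g_x^2$ are positive. If $\Tr\sigma\ge20bm$, the distribution $p\propto r'$ satisfies $U(Y)-f_\lambda(p)\le14bm/\Tr\sigma$.
\item[(c)] $\frac12\Id\preceq K\preceq e^{L/2}\Id$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $Z$ as in (b), \eqref{basic} gives $1/2\le r'_xg_x\le2$. With $J=J_\sigma$, the matrix $A=\sum_xr'_x\rho_x\succeq0$ satisfies
\begin{equation}\label{Aid}
A+bI=\sigma+JZ+(R-KZ).
\end{equation}

(a) Take $Z=K^{-1}R$, so that $\sigma+JZ\succeq bI$. Let $v$ be a unit eigenvector of $\sigma$ with eigenvalue $\mu$, and put $z=\langle v|Z|v\rangle$. Then $\mu+\mu z\ge b$ and $\mu z^2\le\|Z\|_J^2\le1/16$. So $\mu+\sqrt\mu/4\ge b$. As $b\ge1$, this forces $\mu\ge b/2$.

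(b) By (a) and \eqref{Aid},
\[
\|A-\sigma\|_{J^{-1}}\le\tfrac14+\tfrac{\sqrt2}4+\sqrt{2bm}\le\sqrt{5bm}.
\]
Put $\zeta=\Tr A=\sum_xr'_x$. The Cauchy-Schwarz inequality gives
\begin{equation}\label{trace}
|\zeta-\Tr\sigma|\le\sqrt{5bm\Tr\sigma}.
\end{equation}
The left side of Lemma~\ref{bkm}(c) equals $\zeta D(\rho_p\|\sigma/\Tr\sigma)$ plus the nonnegative number $\zeta\log(\zeta/\Tr\sigma)-\zeta+\Tr\sigma$. Hence \eqref{gap} is at most $(2n+5bm)/\zeta\le7bm/\zeta$. If $\Tr\sigma\ge20bm$, then $\zeta\ge\frac12\Tr\sigma$ by \eqref{trace}.

(c) The lower bound follows from (a). Take $Z=K^{-1}R$ again. If $\Tr\sigma\ge20bm$, then (b) gives $U(Y)\le1+\log m$, so $\Tr\sigma=ae^{U(Y)-1}\le am$. In every case, therefore, $\Tr\sigma\le20am$. By \eqref{trace}, $\sum_x1/g_x\le2\zeta\le60am$. Thus $\|K\|\le20am+(60am)^2\le e^{L/2}$ by \eqref{par}.
\end{proof}

We use the matrix Bernstein inequality \cite[Theorem 1.6]{tropp} in the following form. Let $N_x$ be independent Poisson variables with means $y_x$. Let $A_x$ be fixed real $d_1\times d_2$ matrices with $\|A_x\|\le\kappa$, such that $\sum_xy_xA_xA_x^\top$ and $\sum_xy_xA_x^\top A_x$ have norm at most $v$. Then
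\begin{equation}\label{bern}
\Pr\Big[\Big\|\sum_x(N_x-y_x)A_x\Big\|>u\Big]\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{v+\kappa u/3}\Big).
\end{equation}
The cited theorem gives this bound when each $N_x$ is a sum of $q$ independent Bernoulli variables of mean $y_x/q$, and we let $q\to\infty$.

\begin{lemma}\label{step}
Suppose iterate $t<T$ is good, and put $\delta_x=g^{t+1}_x/g^t_x-1$. Then
\begin{equation}\label{move}
\|\delta\|_2=O(\eta),\qquad\sigma_{t+1}\approx_{O(\eta/\sqrt{b_*})}\sigma_t,\qquad K_{t+1}\approx_{O(\eta)}K_t,
\end{equation}
and for all $x$,
\begin{equation}\label{jump}
\delta_x^2/y_x\le2/\Lambda,\qquad|\delta_x|/y_x\le1/L .
\end{equation}
Moreover $\|R_{t+1}\|_{K_{t+1}^{-1}}\le\eta$, except with negligible conditional probability.
\end{lemma}
\begin{proof}
The change of the parameters $a,b$ gives
\[
\widehat R-R=\begin{cases}(1-e^{-\gamma})\big(\sum_xr_x\rho_x-R\big),&t<T_1,\\[2pt]
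(1-e^{\gamma})\big(\sum_xr_x\rho_x+b_*I-R\big),&t\ge T_1 .\end{cases}
\]
Here $\|\sum_xr_x\rho_x\|_{K^{-1}}\le2\sqrt n$ by \eqref{basic}, and $\|b_*I\|_{K^{-1}}\le\sqrt{2\nu}$ by Lemma~\ref{center}(a). Hence $\|\widehat R\|_{K^{-1}}=O(\eta)$.

Let $\widehat\sigma=a_{t+1}e^{Y^t}=e^{\pm\gamma}\sigma_t$ and $\widehat K=J_{\widehat\sigma}+\sum_xP_x/g_x^2$. Then $\widehat\sigma\succeq(b_{t+1}/2)I$, $\widehat K\approx_\gamma K$ and $M\approx_{2\eta}\widehat K^{-1}$. Therefore
\[
\|W\|_{\widehat K}=O(\eta),\qquad\|\widehat R-\widehat KW\|_{\widehat K^{-1}}=O(\eta^2).
\]
Since $\delta_x=\ip{\rho_x}W/g_x$ and $\sigma_{t+1}=\exp(\log\widehat\sigma+W)$, the estimates \eqref{move} follow from \eqref{basic} and Lemma~\ref{bkm}(a),(b). In particular the new slacks are positive. Also $y_x\ge\theta+\Lambda\delta_x^2/2\ge L|\delta_x|$, which gives \eqref{jump}.

Put $u_x=-\delta_x/(1+\delta_x)$ and $\Xi=\sum_x(N_x-y_x)r_xu_x\rho_x/y_x$. The update rule gives the identity
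\[
R_{t+1}=(\widehat R-\widehat KW)+\sum_x(r_xg_xu_x+\delta_x)\frac{\rho_x}{g_x}-(\sigma_{t+1}-\widehat\sigma-J_{\widehat\sigma}W)+\Xi .
\]
The first three terms have $K^{-1}$-norm $O(\eta^2)$. For the second term, use $|r_xg_xu_x+\delta_x|=O(\eta|\delta_x|)$ and \eqref{basic}. For the third, use Lemma~\ref{bkm}(b).

To bound $\Xi$, apply \eqref{bern} to the column vectors $A_x=r_xu_xK^{-1/2}\rho_x/y_x$, whose norms are $O(|\delta_x|\sqrt{\ell_x}/y_x)$. By \eqref{jump} we may take $\kappa=O(1/L)$ and $v=O(d/\Lambda)=O(1/L)$. So $\|\Xi\|_{K^{-1}}\le\eta^2$ except with negligible probability. In that case \eqref{move} gives $\|R_{t+1}\|_{K_{t+1}^{-1}}=O(\eta^2)$, which is at most $\eta$ for small $\eta$.
\end{proof}

Next we control the error $\beta_t=\|\tK_t^{1/2}M_t\tK_t^{1/2}-\Id\|$. Let $w(t)$ be the number of ones in the binary expansion of $t\bmod\tau$.

\begin{lemma}\label{inverse}
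Let $t\ge1$. Suppose every iterate $i<t$ is good with $\beta_i\le10w(i)/L$, and iterate $t$ is centered. Then, except with negligible conditional probability, iterate $t$ is good and $\beta_t\le10w(t)/L$.
\end{lemma}
\begin{proof}
\emph{Sparsify.} By \eqref{move}, the covariance $M_{t-1}\tK_{t-1}M_{t-1}$ of the $V_i$ is within a constant factor of $K_t^{-1}$. By the chi-square tail bound, except with negligible probability every $y'_x$ is within a constant factor of $L^3\ell_x$. Condition on such $V_i$. Apply \eqref{bern} to $A_x=K_t^{-1/2}P_xK_t^{-1/2}/(y'_xg_x^2)$, with $\kappa,v=O(L^{-3})$ and $u=1/(2L)$. This gives $\tK_t\approx_{1/L}K_t$ except with negligible probability. The sum $\sum_xN'_x$ is Poisson with mean $O(L^3d)$, so it is $O(L^3d)$ except with negligible probability.

\emph{Repair.} We have $10w(i)/L\le\eta/4$ for all $i$. It therefore suffices to prove the bound on $\beta_t$, which implies $M_t\approx_\eta K_t^{-1}$. Direct inversion gives $\beta_t=0$, so assume that \eqref{bfgs} is used.

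Since $h<\sqrt{b_*}/L$, summing \eqref{move} over $h$ steps gives
\[
\sigma_t\approx_{1/L}\sigma_{t-h},\qquad\sum_x\log^2(g^t_x/g_x^{t-h})\le h^2 .
\]
At most $h^2L^2=k/2$ letters have $|\log(g^t_x/g^{t-h}_x)|>1/L$. On the orthogonal complement of their states, the quadratic forms of $K_t$ and $K_{t-h}$ agree within a factor $e^{2/L}$. Those of $\tK_t$ and $\tK_{t-h}$ then agree within $e^{4/L}$. On this subspace, consequently,
\[
\bigg|\frac{\ip Z{\tK_tZ}}{\ip Z{M_{t-h}^{-1}Z}}-1\bigg|\le\alpha:=\beta_{t-h}+\frac8L .
\]
By the Courant-Fischer theorem, $E=\tK_t^{1/2}M_{t-h}\tK_t^{1/2}-\Id$ has at most $k$ eigenvalues of modulus greater than $\alpha$.

Let $q=3L^2$, and let $\Pi$ be the orthogonal projection onto the range of $E^q\tK_t^{1/2}\Gamma$. Then $\Pi=\tK_t^{1/2}Q\tK_t^{1/2}$, and \eqref{bfgs} becomes
\begin{equation}\label{proj}
\tK_t^{1/2}M_t\tK_t^{1/2}-\Id=(\Id-\Pi)E(\Id-\Pi).
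\end{equation}
Let $\mathcal V$ be spanned by $k$ orthonormal eigenvectors of $E$ whose eigenvalues have the largest moduli. The restriction of $\Gamma^\top$ to $\tK_t^{1/2}\mathcal V$ is a standard Gaussian $k\times k$ matrix. Each of its columns is at distance $|\mathcal N(0,1)|$ from the span of the others, so its least singular value is below $e^{-L}$ with probability at most $k^{3/2}e^{-L}$. Also $\Pr[\|\Gamma\|>e^L]\le d^2e^{-2L}$. Exclude these two events.

Take a unit vector $z$ with $\Pi z=0$, and write $E^qz=v_1+v_2$ with $v_1\in\mathcal V$ and $v_2\perp\mathcal V$. Then $\|v_2\|\le\alpha^q$ and $\Gamma^\top\tK_t^{1/2}v_1=-\Gamma^\top\tK_t^{1/2}v_2$. By Lemma~\ref{center}(c) the condition number of $\tK_t$ is at most $e^L$, so $\|v_1\|\le e^{5L/2}\alpha^q$. Jensen's inequality now gives
\[
\|Ez\|\le\|E^qz\|^{1/q}\le e^{3L/q}\alpha\le\beta_{t-h}+10/L .
\]
The claim follows from \eqref{proj} and $w(t)=w(t-h)+1$.
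\end{proof}

\begin{theorem}\label{converge}
With exact Poisson samples, with probability at least $9/10$ all iterates of Algorithm~\ref{alg} are good and the output is an $\varepsilon$-certificate for $\lambda$.
\end{theorem}
\begin{proof}
Stop the process at the first iterate that is not good or has $\beta_t>10w(t)/L$. By Lemmas~\ref{step} and~\ref{inverse}, up to negligible probability this can happen only because some $r_xg_x$ leaves $[1-\eta,1+\eta]$. We have $r^0_xg^0_x=1$, and at every step taken before stopping,
\[
r^{t+1}_xg^{t+1}_x-r^t_xg^t_x=c\,(N_x-y_x),\qquad c=-r^t_xg^t_x\delta_x/y_x .
\]
The numbers $c$ and $y_x$ are determined before $N_x$ is drawn. By \eqref{jump}, $|c|\le2/L$ and $c^2y_x\le8/\Lambda$. For $\xi=\pm\eta L/16$ we have $|\xi c|\le1$, so conditionally on the past
\[
\mathbb E\,e^{\xi c(N_x-y_x)}=\exp\big(y_x(e^{\xi c}-1-\xi c)\big)\le e^{8\xi^2/\Lambda}.
\]
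Multiply these bounds over the steps and use $T/\Lambda\le1/L$. By Markov's inequality, at any given time the stopped product differs from $1$ by more than $\eta$ with probability at most $2e^{-\eta^2L/32}$. A union bound over $x$ and $t$ shows that the probability of stopping is negligible.

Suppose all iterates are good. Each of the final $L$ steps reduces $\|Z-K_T^{-1}R_T\|_{K_T}$ by a factor at least $e$, so this norm ends at most $\eta e^{-L}$. By Lemma~\ref{center}(c), $Z$ satisfies the hypotheses of Lemma~\ref{center}(b). Finally $b_Tm=\nu$ and $U(Y^T)\ge F(\lambda)\ge0$, so $\Tr\sigma_T\ge a_T/e\ge20\nu/\varepsilon$. Lemma~\ref{center}(b) gives $U(Y^T)-f_\lambda(p)\le\varepsilon$.
\end{proof}

\subsection{The cost of convergence}
The algorithm makes $2T$ requests for Poisson variables. In each request the means have the form $\theta'+\phi_x$, where $\theta'\ge0$ and $\phi_x=r_x^2\sum_i\ip{\rho_x}{V_i}^2$ for at most $L^3$ given vectors $V_i$.

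\begin{lemma}\label{sampler}
There is a sampler that takes $\tO(nd)$ operations to initialize and $\tO(d)$ operations per changed weight. Until an event of negligible probability occurs, it agrees with an exact sampler under a suitable coupling, and it lists the nonzero variables of each request in an expected $\tO\big(d(1+n\theta'+\sum_x\phi_x)\big)$ operations.
\end{lemma}
\begin{proof}
The part $\theta'$ is obtained by choosing a Poisson number, with mean $n\theta'$, of uniformly random letters. For the part $\phi_x$, place the letters at the leaves of a balanced binary tree, whose depth is at most $L$. Draw, once, independent vectors $z_x\in\mathbb R^{L^3}$ with independent $\mathcal N(0,L^{-3})$ entries. A node with leaf set $\mathcal S$ stores the $L^3\times d$ matrix of the map
\[
\Psi_{\mathcal S}:V\mapsto\sum_{x\in\mathcal S}r_x\ip{\rho_x}Vz_x .
\]
This gives the stated initialization and update costs. The estimate $\widehat\phi(\mathcal S)=\sum_i\|\Psi_{\mathcal S}V_i\|^2$ of $\phi(\mathcal S)=\sum_{x\in\mathcal S}\phi_x$ costs $\tO(d)$. Call a request \emph{accurate} if $|\widehat\phi(\mathcal S)-\phi(\mathcal S)|\le\phi(\mathcal S)/(8L)$ at every node.

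Make a Poisson number of trials, with mean $2\widehat\phi(\mathcal X)$. A trial descends from the root, choosing children with probabilities proportional to their estimates. It reaches a leaf $x$, and the probability $\pi_x$ of doing so is computed along the way. The trial then computes $\phi_x$ and accepts $x$ with probability $\min\{1,\phi_x/(2\widehat\phi(\mathcal X)\pi_x)\}$. For an accurate request,
\[
\pi_x\ge\Big(1-\frac1{4L}\Big)^L\frac{\phi_x}{\phi(\mathcal X)}\ge\frac{3\phi_x}{4\phi(\mathcal X)},\qquad2\widehat\phi(\mathcal X)\ge\frac74\phi(\mathcal X),
\]
so the truncation at $1$ has no effect. The acceptance counts are then independent Poisson variables with means exactly $\phi_x$. Each trial costs $\tO(d)$.

The requests depend on earlier answers, so accuracy needs an argument. Consider the hybrid sampler that uses the tree on accurate requests and draws exact variables directly on the others. Given the $z_x$ and the past, its answer always has the exact law. Its sequence of weights and requests is therefore independent of the $z_x$. For a fixed request, each $\|\Psi_{\mathcal S}V_i\|^2$ is its mean times a normalized chi-square variable with $L^3$ degrees of freedom. Its relative error exceeds $1/(8L)$ with probability at most $2e^{-\Omega(L)}$. So the probability that the hybrid ever meets an inaccurate request is negligible, and until then it coincides with the tree sampler.
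\end{proof}

\begin{theorem}\label{main}
Let the states $\rho_1,\dots,\rho_n$, their entropies, the costs $s$, a budget $S\ge\min_xs_x$ and $\varepsilon\in(0,1]$ be given. There is a randomized algorithm whose output $p\in\Delta_n$ always satisfies
\[
s^\top p\le S,\qquad\chi(p)\ge C(S)-\varepsilon,
\]
and whose expected number of real arithmetic operations is
\[
\tO\big(nm^2+\sqrt n\,m^4+m^{21/4}\big)\le\tO(nm^2+m^6).
\]
If the entropies are not given, computing them adds $O(nm^3)$ operations.
\end{theorem}
\begin{proof}
We bound the expected work of Algorithm~\ref{alg} up to the first inaccurate request or the first failure in the proof of Theorem~\ref{converge}.

\emph{Weights.} By \eqref{move} and \eqref{par}, $\sum_xy_x=n\theta+O(\Lambda)=\tO(\sqrt\nu+d)$. Slacks are evaluated only for sampled letters, at cost $O(d)$ each. The tree and the sum $\sum_xr_x\rho_x$ are updated at cost $\tO(d)$ per sampled letter. Computing $e^{Y^t}$ and $W$ costs $O(m^3+d^2)$. One step therefore costs $\tO(\sqrt\nu\,d+d^2)$.

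\emph{Sparsify.} A Gaussian vector with covariance $\tK$ is $J_\sigma^{1/2}$ applied to a standard Gaussian vector, plus a Gaussian combination of the $\tO(d)$ listed states. Since also $\sum_xy'_x=\tO(d)$, this procedure costs $\tO(d^2)$.

\emph{Repair.} Square matrices of size $k$ can be multiplied in $O(k^{19/8})$ operations \cite{legall}. Inversion and the extraction of a column basis reduce to multiplication \cite{IMH}. For $k\le d$, cutting into $k\times k$ blocks shows that applying $M_{t-h}$ or the sampled part of $\tK_t$ to $k$ vectors costs $\tO(d^2k^{3/8})$. Applying $J_{\sigma_t}$ to them costs $O(km^{19/8})$, which is no larger. Keeping $Q$ in factored form, we can thus evaluate \eqref{bfgs} in $\tO(d^2k^{3/8})=\tO(d^2h^{3/4})$ operations.

Direct inversion costs $\tO(d^{19/8})$, which obeys the same bound when $k\ge d$. Each power of two $h$ occurs at most $T/h$ times, so the steps with $j\ne0$ cost $\tO(Td^2)$ in total. There are at most $T/\tau=\tO(\sqrt m)$ steps with $j=0$, and they cost $\tO(m^{21/4})$ in total.

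Initialization and the final $L$ steps cost $\tO(nd+d^2)$. Altogether the expected work is $\tO(\nu d+\sqrt\nu\,d^2+m^{21/4})$, which is \eqref{bound}.

Abandon a run if it exceeds ten times this bound or meets an undefined operation. Otherwise check whether its output is an $\varepsilon$-certificate. By Theorem~\ref{converge}, Lemma~\ref{sampler} and Markov's inequality, a run succeeds with probability at least $7/10$, and we repeat until one does. Lemma~\ref{bisect}, with $\varepsilon/2$ in place of $\varepsilon$, then gives $p$. The simpler bound follows from $2\sqrt n\,m^4\le nm^2+m^6$.
\end{proof}

The term $nm^2$ cannot be removed at high accuracy.

\begin{theorem}\label{lower}
Let $n,m\ge2$ and $\varepsilon<1/(64m^4)$. Suppose an algorithm estimates the unconstrained capacity of every channel of this size within $\varepsilon$, with probability at least $2/3$. Then on some channel it reads at least $nm(m-1)/6$ matrix entries in expectation, even if the entropies are given.
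\end{theorem}
\begin{proof}
Let $v=(1,\dots,1)/\sqrt m$ and $\rho=(I+|v\rangle\langle v|)/(m+1)$. The channel with all $\rho_x=\rho$ has capacity $0$. For $i<j$ and complex $z$ with $|z|=1/(4m^2)$, the matrix $\rho'=\rho+z|i\rangle\langle j|+\bar z|j\rangle\langle i|$ is a state, and
\[
H(\rho')-H(\rho)=-\frac{2\log2}m\operatorname{Re}z-D(\rho'\|\rho).
\]
By Lemma~\ref{bkm}(c), $0\le D(\rho'\|\rho)\le2(m+1)|z|^2<2|z|(\log2)/m$. The difference thus has opposite signs at $z=\pm|z|$, so it vanishes for some phase of $z$.

Replacing one $\rho_x$ by this $\rho'$ changes two entries and no entropy. By Pinsker's inequality, equal weights on $\rho$ and $\rho'$ give $\chi\ge|z|^2/2>2\varepsilon$. Hence, on the constant channel, the algorithm reads one of these two entries with probability at least $1/3$. Sum over $x$ and $i<j$.
\end{proof}

\begin{remark}
(Complexity). For $n\ge m^4$ and known entropies, Theorem~\ref{main} gives $\tO(nm^2)$. This removes the factor $1/\varepsilon$ from the cost $\tO((nm^2+m^3)/\varepsilon)$ of the algorithm in \cite{LC}. It matches Theorem~\ref{lower} up to logarithmic factors when $\varepsilon<1/(64m^4)$.

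For $n\ge m^2$, the cutting-plane method costs $\tO(nm^4)$. A standard interior-point method costs $\tO(n^{3/2}m^{11/4})$ with the matrix multiplication exponent used here. Our bound is smaller than both by a factor of order at least $\sqrt m$, up to logarithms, even when the $O(nm^3)$ cost of the entropies is included.

We claim no improvement when $n$ is much smaller than $m^2$. When $n$ is much smaller than $m^4$, BA can still be cheaper at coarse accuracy.
\end{remark}

\end{document}
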